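# How Fast Can the Regularization Parameter Decrease? Sharp Step Counts for Ill-conditioned Linear Algebraic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indratno and Ramm solve ill-conditioned linear systems by two schemes that multiply the regularization parameter by a constant $q$ at each step. We ask how few steps give order-optimal accuracy if the parameter may depend on the computed results but may never increase. The matrix and the solution have norm at most one, and the solution satisfies a Hölder source condition of given order $\nu>0$ and unknown radius. Methods are deterministic, use exact arithmetic, and access the matrix through regularized solves. Let $\delta$ be the noise level and $L=\ln(1/\delta)$. The least worst-case number of solves is $(2+o(1))L/\ln L$ if the output is a convex combination of iterated Tikhonov solutions, and $(2/3+o(1))L/\ln L$ if the output is unrestricted. Parameters fixed in advance require at least a constant times $L$ solves. The upper bounds come from an explicit rule for $q$. For $\nu\le1/2$ we also determine the best accuracy for every number of solves, up to a constant factor.

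## 1. Introduction

Let $A$ be a real $m\times m$ matrix, possibly singular, and let $y$ be the minimal-norm solution of a solvable system
$$Au=f .$$
Only an approximation $f_\delta$ of $f$ is available. Put $T=A^*A$, $T_a=T+aI$ and $Q=AA^*$.

The Dynamical Systems Method (DSM) [12] follows the trajectory of $\dot u=-u+T_{a(t)}^{-1}A^*f_\delta$, where $a(t)$ decreases slowly to zero. Indratno and Ramm [7] used parameters $a_{n+1}=q_na_n$ with a constant $q_n=q\in(0,1)$. Starting from zero, they studied the schemes
$$u_{n+1}=q_nu_n+(1-q_n)T_{a_{n+1}}^{-1}A^*f_\delta, \tag{1.1}$$
$$u_{n+1}=T_{a_{n+1}}^{-1}\,(a_{n+1}u_n+A^*f_\delta). \tag{1.2}$$
They left open how to choose $q$ so that both the error and the number of steps are small. We keep the DSM requirement that the parameter does not increase, let $q_n$ depend on everything computed so far, and ask how fast the descent can be.

Fix $\nu>0$ and let $0<\delta<1$. Put
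$$\theta=\frac{2\nu}{2\nu+1},\qquad p=\lceil \nu+\tfrac12\rceil,\qquad L=\ln\frac1\delta .$$
A problem, of any dimension, is *admissible* if
$$\|A\|\le1,\quad \|y\|\le1,\quad \|f_\delta-Ay\|\le\delta,\quad y=T^\nu w,\quad \|w\|\le\rho .$$
The radius $\rho>0$ is arbitrary and unknown. The optimal order of the error is $E:=\rho^{1-\theta}\delta^\theta$, see [3].

A *method* is a deterministic procedure in exact arithmetic. It knows $m,\nu,\delta,f_\delta$ and learns about $A$ through *solves*. In a solve it chooses $a>0$ and vectors $z,v$, and receives
$$x=T_a^{-1}(A^*z+av)\quad\text{and}\quad Ax .$$
A step of (1.1) or (1.2) is one solve. The *loss* of a method with output $u$ is the supremum of $\|u-y\|/E$ over all admissible problems.

A method is *monotone* if the parameters of its successive solves satisfy $a_1\ge a_2\ge\cdots$. For a set $S$ of indices of solves, let $u_S$ be the result of (1.2) with the parameters $a_i$, $i\in S$, and let $u_\emptyset=0$. A method is *averaging* if its output is always a convex combination of the $u_S$. Both (1.1) and (1.2) are monotone and averaging, for any choice of the $q_n\in(0,1]$ and any stopping rule.

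Let $K_N$ be the infimum of the loss over monotone methods with at most $N\ge1$ solves. Let $K_N^{\rm av}$ be the same infimum over monotone averaging methods. Put
$$\Gamma_\sigma=\max\{1,\ \delta^{-1/(N+1)}N^{-\sigma}\}.$$
We prove that, with constants depending only on $\nu$,
$$K_N^{\rm av}\asymp\Gamma_{1/2}^{\,\theta},\qquad K_N\asymp\Gamma_{3/2}^{\,\theta}, \tag{1.3}$$
provided that
$$\nu\le\tfrac12\quad\text{or}\quad N\ge L^{2/3}. \tag{1.4}$$
The lower bounds hold without (1.4). For every $\nu>0$ it follows that a sufficiently large constant loss costs asymptotically $2L/\ln L$ solves for monotone averaging methods and $2L/(3\ln L)$ solves for all monotone methods (Corollary 4.6). With parameters fixed in advance, the loss is at least of order $\Gamma_0^\theta$ (Theorem 4.7).

For $\nu\le1/2$ the rule that attains the first bound in (1.3) is
$$a_1=\tau^{-2},\qquad q_n=\frac{\delta}{\tau}\Big(\frac1{\|r_n\|}-\frac1{\|r_{n-1}\|}\Big), \tag{1.5}$$
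where $r_n=f_\delta-Au_n$ is the residual of (1.2). The iteration stops when $\|r_n\|\le\tau\delta$. Thus the parameter drops sharply when the residual stagnates.

The best earlier step counts that we know for monotone iterations of this kind are $O(L)$. Hanke and Groetsch [6] proved this count, with order optimality, for (1.2) with constant $q$. Their general hypothesis $a_n^{-1}\le C\sum_{i<n}a_i^{-1}$ excludes faster than geometric decay. Boiger, Leitão and Svaiter [1] choose the parameters from the residuals and also obtain $O(L)$ outer steps. Grimm [4] and Kindermann [8] prove order optimality for methods that minimize the residual over rational Krylov spaces. Lower bounds for matrix–vector products are given in [9] and [2]. We know of none for monotone sequences of solves.

Several tools are borrowed. The concavity of the reciprocal residual norm is due to Reinsch [13]. Our counting argument resembles Radzik's analysis of Newton's method in fractional optimization [11]. That a polynomial of degree $n$ can change the regularization scale by $n^2$ is familiar from semi-iterative methods [5]. The rotation argument in Lemma 4.4 adapts the resisting oracle of [9, 10].

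Section 2 treats the rule for $q$, and Section 3 adds an extrapolation step. Section 4 proves the lower bounds, and Section 5 lists some step counts. Throughout, $c$ and $C$ denote positive constants depending only on $\nu$.

## 2. Derivation of the rule for $q$

Let $\xi_a(\lambda)=a/(a+\lambda)$. For a rational function $\omega$ with $\omega(0)=1$ and no poles in $[0,1]$, put
$$u[\omega]=g(T)A^*f_\delta,\qquad g(\lambda)=\frac{1-\omega(\lambda)}{\lambda}.$$
The residual of $u[\omega]$ is $\omega(Q)f_\delta$. A step of (1.2) with parameter $a$ multiplies $\omega$ by $\xi_a$.

Fix $\tau\ge\tau_0:=2\cdot3^p$. Call $s>0$ *safe* if
$$\|\chi_s(Q)f_\delta\|\ge3^{-p}\tau\delta,\qquad \chi_s(\lambda):=\min\{1,s/\lambda\}^p .$$
Every number larger than a safe number is safe.

**Lemma 2.1.** *Let $s$ be safe. Then $\sqrt s\ge\tau\delta/\tau_0$. If $0\le\omega\le1$ and $1-\omega(\lambda)\le2p\tau^2\lambda/s$ on $[0,1]$, then*
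$$\|u[\omega]-y\|\le\rho^{1-\theta}\big(\|\omega(Q)f_\delta\|+\delta\big)^\theta+C\tau^\theta E .$$

*Proof.* Since $\nu+\frac12\le p$,
$$\tau\delta/\tau_0\le3^{-p}\tau\delta-\delta\le\|\chi_s(Q)Ay\|\le\min\{\sqrt s,\ \rho s^{\nu+1/2}\}.$$
This gives the first claim and $s^{-1/2}\le(\tau_0\rho/(\tau\delta))^{1-\theta}$.

Write $u[\omega]-y=-\omega(T)y+g(T)A^*(f_\delta-Ay)$. Hölder's inequality gives
$$\|\omega(T)y\|\le\rho^{1-\theta}\|\omega(Q)Ay\|^\theta. \tag{2.1}$$
The second term has norm at most $\delta\sup(1-\omega)/\sqrt\lambda\le\sqrt{2p}\,\tau\delta/\sqrt s\le C\tau^\theta E$. ∎

**Lemma 2.2.** *For $r\ne0$ the function $\Psi(t)=\|(I+tQ)^{-1}r\|^{-1}$ is concave on $[0,\infty)$. If $0<d\le1$ and $\gamma=\|r\|/\|\xi_a(Q)r\|-1$, then*
$$\|\xi_{da}^p(Q)r\|\ge\|r\|\,(1+\gamma/d)^{-p}.$$

*Proof.* We may take $\|r\|=1$. Then $\Psi$ is a weighted power mean, with exponent $-2$, of the affine functions $1+t\lambda_i$, where the $\lambda_i$ are the eigenvalues of $Q$. Hence it is concave. Since $\Psi(0)=1$ and $\Psi(1/a)=1+\gamma$, we get $\Psi(1/(da))\le1+\gamma/d$. Finally, Jensen's inequality gives $\|\xi_{da}^p(Q)r\|\ge\|\xi_{da}(Q)r\|^p$. ∎

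The following algorithm depends on positive integers $n_j$, specified in (2.3) below.

- **Step 1.** If $\|f_\delta\|\le\tau\delta$, return $0$. Otherwise set $u_0=0$, $r_0=f_\delta$, $s_0=1$, $j=1$.
- **Step 2.** Set $a_j=s_{j-1}/(\tau n_j)^2$. Make one step of (1.2) from $u_{j-1}$ with parameter $a_j$, and call its residual $r_j'$. Compute
$$\psi_{j-1}=\Big(\frac{\tau\delta}{\|r_{j-1}\|}\Big)^{1/p},\qquad d_j=\psi_{j-1}\Big(\frac{\|r_{j-1}\|}{\|r_j'\|}-1\Big).$$
- **Step 3.** If $d_j>1$, make $p-1$ further steps with the same parameter. In either case call the current iterate $u_j=u[\omega_j]$ and its residual $r_j$.
- **Step 4.** If $\|r_j\|\le\tau\delta$, return $u_j$. Otherwise set $s_j=\min\{d_j,1\}a_j$, increase $j$ by one, and go to Step 2.

One pass through Steps 2–4 is a *stage*, and $\omega_0=1$. We have $d_j>0$. Indeed, if $d_j=0$ then $Qr_{j-1}=0$, so $r_{j-1}$ is the projection of $f_\delta$ onto the null space of $A^*$ and has norm at most $\delta$.

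**Lemma 2.3.** *Every $s_j$ is safe, the $a_j$ decrease, and*
$$1-\omega_{j-1}(\lambda)\le p\lambda/(n_j^2a_j). \tag{2.2}$$

*Proof.* The number $s_0$ is safe because $\chi_1(Q)=I$. Let stage $j$ be non-final. If $d_j>1$, then $0\le\omega_j\le\chi_{a_j}$ and $\|r_j\|>\tau\delta$, so $s_j=a_j$ is safe. If $d_j\le1$, Lemma 2.2 gives
$$\|\chi_{s_j}(Q)f_\delta\|\ge\|\xi_{s_j}^p(Q)r_{j-1}\|\ge\frac{\|r_{j-1}\|}{(1+1/\psi_{j-1})^{p}}=\frac{\tau\delta}{(1+\psi_{j-1})^p}\ge2^{-p}\tau\delta .$$
Next, $a_i\ge s_i=\tau^2n_{i+1}^2a_{i+1}$. Hence the $a_i$ decrease and $\sum_{i<j}a_i^{-1}\le(n_j^2a_j)^{-1}$. Now (2.2) follows from $1-\omega_{j-1}\le p\lambda\sum_{i<j}a_i^{-1}$. ∎

### 2.1. The stopping index

**Lemma 2.4.** *There is an integer $k_0\le C\ln(L+2)$, depending only on $\nu$ and $\delta$ and equal to $0$ if $p=1$, with the following property. After at most $k_0$ non-final stages are discarded, each remaining non-final stage uses one solve, and the sum of their $d_j$ is at most $C$.*

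*Proof.* The $\psi_j$ increase and stay below $1$ before the final stage. If $p=1$, then $d_j=\psi_j-\psi_{j-1}$, so the sum is less than $1$.

Let $p\ge2$. In every stage,
$$(\psi_j/\psi_{j-1})^p\ge1+d_j/\psi_{j-1}.$$
Discard the stages with $d_j>\psi_{j-1}^{1/2}$. In such a stage the positive number $\ell_j=\ln(1/\psi_j)$ satisfies
$$\ell_j\le\ell_{j-1}-p^{-1}\max\{\ell_{j-1}/2,\ \ln2\}.$$
Since $\|f_\delta\|\le2$, we have $\ell_0\le L$. So at most $C\ln(L+2)$ stages are discarded.

The remaining stages have $d_j\le\psi_{j-1}^{1/2}<1$ and use one solve. Those with $\psi_j\le2\psi_{j-1}$ satisfy $d_j\le2^p(\psi_j-\psi_{j-1})$ and contribute at most $2^p$. In the others $\psi$ more than doubles, so they contribute at most $\sum_{i\ge1}2^{-i/2}<3$. ∎

Assume (1.4), and put $J=N-(p-1)(k_0+1)$ and $k=J-k_0$. If $p=1$, then $k=J=N$.

If $p\ge2$, we may assume that $L$ exceeds a large constant $L_0(\nu)$. For $L\le L_0$ we let the algorithm return $0$, which by (2.1) has loss at most $\delta^{-\theta}\le C$. For $L>L_0$ we have $k\ge N/2$ and
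$$\frac L{k+1}-\frac L{N+1}\le\frac{CL\ln(L+2)}{N^2}\le C .$$
In both cases, $\delta^{-1/(k+1)}k^{-\sigma}\le C\Gamma_\sigma$ for $\sigma\in\{\frac12,\frac32\}$. We use two choices of the $n_j$, $1\le j\le J$:
$$n_j=1\quad(\sigma=\tfrac12),\qquad\qquad n_j=\lceil(J+1-j)/p\rceil\quad(\sigma=\tfrac32). \tag{2.3}$$

**Lemma 2.5.** *Assume (1.4) and (2.3). If $\tau=C_1\Gamma_\sigma$ with $C_1=C_1(\nu)\ge\tau_0$ sufficiently large, the algorithm stops within $J$ stages. At most $N$ solves are made, even if the final stage $j$ is extended to $pn_j$ solves.*

*Proof.* Suppose that none of the first $J$ stages is final. By Lemmas 2.1 and 2.3,
$$\frac{\tau\delta}{\tau_0}\le\sqrt{s_J}=\prod_{j=1}^J\frac{\min\{d_j,1\}^{1/2}}{\tau n_j}. \tag{2.4}$$
Apply the inequality of arithmetic and geometric means to $k$ of the stages retained in Lemma 2.4. This gives $\prod_j\min\{d_j,1\}\le(C/k)^k$. For $\sigma=3/2$ we also have $\prod_jn_j\ge k!/p^k\ge(ck)^k$.

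Hence $\tau^{k+1}\le C^{k+1}\delta^{-1}k^{-\sigma k}$. This implies $\tau\le C\Gamma_\sigma$ with $C$ independent of $\tau$, which is false for large $C_1$.

Since $pn_j\le J-j+p$, the number of solves is at most $(j-1)+(p-1)k_0+pn_j\le N$. ∎

**Theorem 2.6.** *Assume (1.4). With $n_j=1$ and $\tau=C_1\Gamma_{1/2}$, the algorithm is a monotone averaging method with at most $N$ solves and loss at most $C\Gamma_{1/2}^\theta$. For $\nu\le1/2$ it is scheme (1.2) with rule (1.5).*

*Proof.* If Step 1 returns $0$, use (2.1) with $\omega=1$. Otherwise let $j$ be the final stage. By (2.2),
$$1-\omega_j\le2p\lambda/a_j=2p\tau^2\lambda/s_{j-1}.$$
So Lemma 2.1 bounds the error by $C\tau^\theta E$, and Lemma 2.5 gives the count. For $p=1$ we have $a_{j+1}/a_j=(\psi_j-\psi_{j-1})/\tau^2$, which is (1.5). ∎

**Theorem 2.7.** *Let $\nu\le1/2$ and $\tau=C_1\Gamma_{1/2}$. Run scheme (1.1) with $a_0=1$, $q_0=\tau^{-2}$ and rule (1.5), where now $r_0=f_\delta$ and $r_j=\xi_{a_j}(Q)f_\delta$. Stop at the first $n$ with $\|r_n\|\le\tau\delta$. Then $n\le N$, and the loss is at most $C\Gamma_{1/2}^\theta$.*

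*Proof.* The case $n=0$ is as before. Let $\Psi$ be the function of Lemma 2.2 for $r=f_\delta$. Put $t_0=0$, $t_j=1/a_j$ and $\psi_j=\tau\delta\Psi(t_j)$. Before the stop, $d_j:=\psi_j-\psi_{j-1}$ lies in $(0,1)$ and $t_{j-1}\le t_j/2$. By concavity,
$$\tau\delta\,\Psi(t_j/d_j)\le\psi_j+d_j\,\frac{t_j/d_j-t_j}{t_j-t_{j-1}}\le3 .$$
Thus $s_j=d_ja_j=\tau^2a_{j+1}$ is safe, as is $s_0=1$. The proof of Lemma 2.5 now gives $n\le N$.

Put $x_0=0$ and $x_j=u[\xi_{a_j}]$. Then $u_n$ is a convex combination of $x_0,\dots,x_n$, in which $x_j$ has weight at most $a_n/a_j$. Also $\|r_j\|\le2(a_j/a_n)\|r_n\|$ for $0\le j\le n$. Lemma 2.1 gives $\|x_j-y\|\le C(a_j/a_n)^\theta\tau^\theta E$. Since $a_{j+1}\le a_j/36$,
$$\|u_n-y\|\le C\tau^\theta E\sum_{j=0}^n(a_n/a_j)^{1-\theta}\le C\tau^\theta E.\qquad∎$$

## 3. An extrapolated scheme

A monotone method cannot return to a parameter it has passed. However, $n$ solves with parameter $a$ can imitate one solve with parameter $n^2a$. The method can therefore overshoot, and use its remaining solves to correct the result.

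**Lemma 3.1.** *For $a>0$ and $n\ge1$ there is a polynomial $h_n$ in $\xi_a$, of degree at most $n$, such that $h_1=\xi_a$ and, for $\lambda>0$,*
$$0\le h_n\le\min\{1,n^2a/\lambda\},\qquad 1-h_n\le\lambda/(n^2a).$$

*Proof.* Write $\xi_a=\sin^2\varphi$ with $0<\varphi<\pi/2$, so that $\tan^2\varphi=a/\lambda$. Put
$$h_n=1-D^2,\qquad D=\frac{\sin n\varphi}{n\tan\varphi}.$$
The Fejér quotient $\sin^2n\varphi/\sin^2\varphi$ is a polynomial of degree $n-1$ in $\cos^2\varphi=1-\xi_a$. So $h_n$ has the required form. Clearly $D^2\le\min\{1,\lambda/(n^2a)\}$.

It remains to show that $h_n\le n^2\tan^2\varphi$ when $n\tan\varphi<1$. In that case
$$D\ge\Big(1-\frac{\tan^2\varphi}3\Big)\Big(1-\frac{n^2\tan^2\varphi}6\Big)\ge1-\frac{n^2\tan^2\varphi}2,$$
and $h_n\le2(1-D)$. ∎

Run the algorithm with the second choice in (2.3). In the final stage $j$, do the following instead of returning $u_j$.

- **Step 5.** Continue (1.2) with $a=a_j$ until $pn_j$ steps have been made in this stage. Form $v_n=u[h_n^p\omega_{j-1}]$ for $1\le n\le n_j$. Return the $v_n$ with the largest $n$ whose residual has norm at most $\tau\delta$.

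Each $v_n$ is an affine combination of the computed iterates $u[\xi_a^i\omega_{j-1}]$, $0\le i\le pn_j$. Thus $v_n$ and its residual need no further solves. The index $n=1$ qualifies, because $\|\xi_a^p(Q)r_{j-1}\|\le\|r_j\|\le\tau\delta$.

**Theorem 3.2.** *Assume (1.4) and let $\tau=C_1\Gamma_{3/2}$. The extrapolated scheme is a monotone method with at most $N$ solves and loss at most $C\Gamma_{3/2}^\theta$.*

*Proof.* Lemma 2.5 gives the count, and the output $0$ is treated as before. Let $v_n$ be the output. We claim that $s=\tau^2n^2a$ is safe.

If $n=n_j$, then $s=s_{j-1}$. If $n<n_j$, the residual of $v_{n+1}$ exceeds $\tau\delta$, while $0\le h_{n+1}^p\omega_{j-1}\le\chi_{(n+1)^2a}$. So $(n+1)^2a$ is safe, and $s$ is larger.

By Lemma 3.1 and (2.2),
$$1-h_n^p\omega_{j-1}\le2p\lambda/(n^2a)=2p\tau^2\lambda/s .$$
Lemma 2.1 completes the proof. ∎

## 4. Lower bounds

In this section a method may also compute up to $M\ge0$ products with $A$ or $A^*$, at any time. We construct a problem while the method runs. The main component of the solution is placed only when the method makes a long jump or stops. Small components near the earlier parameters are adjusted so that all earlier answers remain exactly correct.

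### 4.1. Estimates for rational functions

Use the variable $t\ge0$ defined by $\lambda=t^2/(1+t^2)$. Then
$$\lambda+a=(1+a)\frac{t^2+\beta^2}{1+t^2},\qquad \beta=\beta(a):=\Big(\frac a{1+a}\Big)^{1/2}.$$
Let $B$ be a list of $k$ positive numbers, with repetitions allowed, and let $D_B=\prod_{\beta\in B}(t^2+\beta^2)$. With $P$ ranging over real polynomials, put
$$X(B)=\Big\{\frac{(1+t^2)P(t^2)}{D_B}:\deg P<k\Big\},\qquad Z(B)=\Big\{\frac{P(t^2)}{D_B}:\deg P\le k\Big\},$$
$$\mathcal R(B)=\Big\{\frac{P(t^2)}{D_B^2}:\deg P\le2k\Big\},\qquad \Sigma_B(b)=\sum_{\beta\in B}\min\Big\{\frac b\beta,\frac\beta b\Big\}.$$
The three spaces grow with $B$. Two measures *agree on* $\mathcal R(B)$ if they give the same integral to each of its elements.

Let $\Delta_t$ be the unit mass at $t$. Let $\pi_b$ be the probability measure on $(0,\infty)$ proportional to
$$\Big(\frac{bt}{b^2+t^2}\Big)^{4p+1}\frac{dt}t .$$
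Since $4p\ge4\nu+2$ and $1/\lambda=1+t^{-2}$, for $b\le1$ we have
$$\int t^2d\pi_b\le Cb^2,\qquad\int\lambda^{-1}d\pi_b\le Cb^{-2},\qquad\int\lambda^{-1-2\nu}d\pi_b\le Cb^{-2-4\nu}. \tag{4.1}$$
The constants in the next three lemmas do not depend on the length of $B$.

**Lemma 4.1.** *Let $F$ be a real rational function, even or odd and bounded at infinity, such that $FD_B^2$ is a polynomial. If $\Sigma_B(b)\le1/8$, then*
$$\max_{|z|=b}|F(z)|\le C\int|F|\,d\pi_b .$$

*Proof.* By scaling we may take $b=1$. Then $F$ has no poles in $\Omega=\{\frac12\le|z|\le2\}$. Put
$$H(z)=\frac{z^{4p}}{(z+i)^{8p}}\prod_{\beta\in B}\Big(\frac{z-i\beta}{z+i\beta}\Big)^2 .$$
For $z\in\Omega$ and $x=\min\{\beta,1/\beta\}\le1/8$,
$$\Big|\frac{z-i\beta}{z+i\beta}\Big|\ge\frac{1-2x}{1+2x}\ge e^{-5x}.$$
Hence $|H|\ge c$ on the upper half $\Omega_+$ of $\Omega$. The function $FH$ is bounded and analytic in the upper half-plane. For $z\in\Omega_+$, Poisson's formula gives
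$$|F(z)|\le C\int_{\mathbb R}|F(t)|\Big(\frac{|t|}{1+t^2}\Big)^{4p}\frac{\operatorname{Im}z}{|z-t|^2}\,dt .$$
The area integral of $\operatorname{Im}z/|z-t|^2$ over $\Omega_+$ is at most $C/(1+t^2)$. To see this, bound the integrand by $1/|z-t|$ for $|t|\le4$, and by $8/t^2$ otherwise.

Since $|F(\bar z)|=|F(z)|=|F(-z)|$, the area integral of $|F|$ over $\Omega$ is at most $C\int|F|\,d\pi_1$. Now apply the mean value property on discs of radius $\frac12$ centred on the unit circle. ∎

**Lemma 4.2.** *Let $b\le1$. Suppose that all elements of $B$ exceed $b$ and that $\Sigma_B(b)\le1/8$. Let $\mu$ be a positive combination, of total mass $W$, of measures $\Delta_r$ and $\pi_r$ with $r\le\kappa b$, where $\kappa\le\frac12$. Then there is a function $\gamma$ with $|\gamma|\le CW\kappa^2$ such that $W\Delta_0$ and $\mu+\gamma\pi_b$ agree on $\mathcal R(B)$.*

*Proof.* Let $F\in\mathcal R(B)$ with $\int|F|\,d\pi_b=1$. It is even and analytic in $|z|\le b$. Lemma 4.1 and the Schwarz lemma give $|F(0)|\le C$ and
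$$|F(t)-F(0)|\le C(t/b)^2,\qquad 0\le t\le b .$$
For $t>b$ we have $d\pi_r/d\pi_b\le(2r/b)^{4p+1}\le(2r/b)^2$. Together with (4.1), these estimates give
$$\Big|WF(0)-\int F\,d\mu\Big|\le CW\kappa^2 .$$
By the Hahn–Banach theorem, the functional on the left extends to $L^1(\pi_b)$ with norm at most $CW\kappa^2$. Let $\gamma\in L^\infty(\pi_b)$ represent it. ∎

**Lemma 4.3.** *Let $0<2b_-\le t_*\le b/2\le\frac12$ and $\lambda_*=\lambda(t_*)$. Suppose that $B$ has no element in $[b_-,b]$ and that $\Sigma_B\le1/8$ at both endpoints. Then every $g\in X(B)$ satisfies*
$$\lambda_*g(t_*)^2\le C\Big(\frac{t_*}b\Big)^2\int\lambda g^2d\pi_b+C\Big(\frac{b_-}{t_*}\Big)^2\int\lambda g^2d\pi_{b_-}.$$

*Proof.* The function $F=tg/(1+t^2)$ is odd, so its Laurent series in $b_-\le|z|\le b$ has no constant term. Cauchy's estimates on the two circles and Lemma 4.1 give
$$|F(t_*)|\le C\frac{t_*}b\int|F|\,d\pi_b+C\frac{b_-}{t_*}\int|F|\,d\pi_{b_-}.$$
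Square this, apply the Cauchy–Schwarz inequality, and use $\lambda g^2=(1+t^2)F^2$. ∎

### 4.2. Construction of the matrix

Let $a_j$ now be the parameter of the $j$-th solve, and put $\beta_j=\beta(a_j)$. Let $B_j$ consist of $\beta_1,\dots,\beta_j$ and $M$ copies of $1$.

A *strategy* assigns finite positive measures $\mu_0,\mu_1,\dots$ on $[0,\infty)$, each with infinite support. The measure $\mu_j$ may depend on $a_1,\dots,a_j$, and it must agree with $\mu_{j-1}$ on $\mathcal R(B_{j-1})$.

If the method stops after $n$ solves, the strategy also supplies positive measures $\mu^s$ (signal) and $\mu^e$ (noise) on $(0,\infty)$. Their sum must agree with $\mu_n$ on $\mathcal R(B_n)$. We require that $\mu^e$ has mass $1$ and that $\int\lambda^{-1-2\nu}d\mu^s<\infty$. Put
$$\mathcal E(g)=\int\lambda(g-1/\lambda)^2d\mu^s+\int\lambda g^2d\mu^e .$$

**Lemma 4.4.** *Fix a strategy and a method with at most $N$ solves and $M$ products. There is a problem of dimension $10(N+M)$, with $\|A\|\le1$, $\|f_\delta-Ay\|=\delta$ and $y=T^\nu w$, such that the measures corresponding to the run on this problem satisfy*
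$$\|y\|^2=\delta^2\!\int\lambda^{-1}d\mu^s,\qquad\|w\|^2=\delta^2\!\int\lambda^{-1-2\nu}d\mu^s,\qquad\|u-y\|^2\ge\delta^2\mathcal E(g)$$
*for some $g\in X(B_n)$. If the output is a convex combination of the $u_S$, then $1-\lambda g$ can be taken to be a convex combination of the products $\prod_{i\in S}\xi_{a_i}$.*

*Proof.* Let $B$ contain $\beta_j$ for each solve made so far, and $1$ for each product made so far. With $\mu$ the current measure, give $X(B)$ the inner product of $L^2(\lambda\,d\mu)$ and give $Z(B)$ that of $L^2(d\mu)$. These inner products are integrals of elements of $\mathcal R(B)$, so later changes of the measure preserve them.

We maintain linear isometries $U:X(B)\to\mathbb R^m$ and $V:Z(B)\to\mathbb R^m$, together with subspaces $\mathcal N\perp UX(B)$ and $\mathcal N'\perp VZ(B)$. Initially $B$ is empty and $\mathcal N=\mathcal N'=\{0\}$. We set $f_\delta=\delta V1$.

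Given a solve $(a,z,v)$, decompose
$$z=Vr+z_0,\quad z_0\perp VZ(B),\qquad v=Ug+v_0,\quad v_0\perp UX(B).$$
Add $v_0$ to $\mathcal N$ and $z_0$ to $\mathcal N'$. Update the measure and append $\beta(a)$ to $B$. Extend $U$ and $V$ isometrically, with ranges orthogonal to $\mathcal N$ and $\mathcal N'$. The function $g_+=(r+ag)/(\lambda+a)$ lies in the new $X(B)$, and $\lambda g_+$ lies in the new $Z(B)$. Answer with $Ug_++v_0$ and $V(\lambda g_+)$.

Treat products in the same way, appending $1$ to $B$. The answer to $A^*z$ is $Ur$, and the answer to $Av$ is $V(\lambda g)$. At the end, decompose the output orthogonally as $u=\delta Ug+u_\perp$ and add $u_\perp$ to $\mathcal N$.

Richter's theorem [14] states that the integrals of $k$ integrable functions against a positive measure are reproduced by a positive measure with at most $k$ atoms in the same space. Apply it to $\mu^e$ with $\mathcal R(B_n)$. Apply it to $\mu^s$ with $\mathcal R(B_n)$, $\lambda^{-1}$ and $\lambda^{-1-2\nu}$. This preserves $\mathcal E$ on $X(B_n)$, because $g$ and $\lambda g^2$ lie in $\mathcal R(B_n)$. With the resulting atomic measures put
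$$\mathcal X=L^2(\lambda\,d\mu^s)\oplus L^2(\lambda\,d\mu^e),\qquad\mathcal Z=L^2(d\mu^s)\oplus L^2(d\mu^e).$$
The spaces $X(B)$ and $Z(B)$ embed isometrically in $\mathcal X$ and $\mathcal Z$ by $F\mapsto(F,F)$.

The spaces $\mathcal X,\mathcal Z$ have dimension at most $4(N+M)+4$, and $\mathcal N,\mathcal N'$ have dimension at most $N+M+1$. So there is room in $\mathbb R^m$ for all the extensions above. There is also room to extend $U,V$ to $\mathcal X,\mathcal Z$, with ranges still orthogonal to $\mathcal N,\mathcal N'$.

Let $A_0:\mathcal X\to\mathcal Z$ be multiplication by $\lambda$. Then $\|A_0\|\le1$ and $A_0^*r=r$. Define
$$A=VA_0U^*,\qquad y=\delta U(\lambda^{-1},0),\qquad w=\delta U(\lambda^{-1-\nu},0).$$
The matrix $A$ vanishes on $\mathcal N$, and $A^*$ vanishes on $\mathcal N'$. On the range of $U$, the matrix $T$ acts as multiplication by $\lambda$. Hence every answer given above is correct for $A$, and the deterministic method repeats the same run on this problem.

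Finally, $f_\delta-Ay=\delta V(0,1)$ and $\|\delta Ug-y\|^2=\delta^2\mathcal E(g)$, which gives the stated formulas. The last assertion holds because $u[\omega]=\delta U((1-\omega)/\lambda)$ on this problem. ∎

### 4.3. The bounds

**Theorem 4.5.** *Let $\nu>0$, $0<\delta<1$, $N\ge1$ and $M\ge0$. Every monotone method with at most $N$ solves and $M$ products has loss at least*
$$c\max\big\{1,\ ((M+1)\delta)^{-1/(N+1)}N^{-\sigma}\big\}^{\theta}$$
*with $\sigma=3/2$. If the method is also averaging, this holds with $\sigma=1/2$.*

*Proof.* The two problems $A=1$, $f_\delta=0$, $y=\pm\delta$ show that the loss is at least $1$.

We choose a small $\epsilon=\epsilon(\nu)\le1/32$ first, and then a small $c_1=c_1(\nu)$. The constants $C$ below depend on neither. Put
$$\tau=c_1((M+1)\delta)^{-1/(N+1)}N^{-\sigma}.$$
It suffices to prove that the loss is at least $c\tau^\theta$ when $\tau\ge2$. Set
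$$\eta=\frac{\tau^2}{8N},\qquad\zeta=\frac{\epsilon^2}{16\tau N^\sigma},\qquad b_j=\frac{(\epsilon\zeta)^j}{16(M+1)} .$$

*The strategy.* Until case (b) below occurs, we maintain three properties: all elements of $B_j$ exceed $b_j$, $\Sigma_{B_j}(b_j)\le1/16$, and
$$\mu_j=W_j\Delta_0+\eta\pi_{b_j}+\sum_{i<j}\gamma_i\pi_{b_i},\qquad\frac\eta2\le\gamma_i\le\frac{3\eta}2 .$$
Here $W_j=\tau^2-(j+1)\eta\ge3\tau^2/4$. For $j=0$ this defines $\mu_0$, and the first two properties hold.

(a) Suppose that $\beta_{j+1}>\zeta b_j$. Then $\Sigma_{B_{j+1}}(b_{j+1})\le\epsilon\zeta/16+\epsilon\le1/16$. Use Lemma 4.2, with $B_j$ and $b_j$, to replace $\eta\Delta_0$ by $\eta\pi_{b_{j+1}}$. The coefficient of $\pi_{b_j}$ changes by at most $C\epsilon^2\eta\le\eta/2$. This defines $\mu_{j+1}$ and preserves all three properties.

(b) Suppose that $\beta_{j+1}\le\zeta b_j$, or that the method stops after $j$ solves. Put
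$$b=b_j,\qquad t_*=\epsilon b/\sqrt N,\qquad b_-=\epsilon t_*/\tau .$$
Use Lemma 4.2, again with $B_j$ and $b_j$, to replace $W_j\Delta_0$ by $(W_j-1)\Delta_{t_*}+\pi_{b_-}$. The coefficient of $\pi_b$ changes by at most $C\tau^2\epsilon^2/N\le\eta/2$. The new measure is $\mu^s+\mu^e$, where
$$\mu^s=W\Delta_{t_*}+\sum_{i\le j}\gamma_i\pi_{b_i},\qquad\mu^e=\pi_{b_-},\qquad \frac{\tau^2}2\le W\le\tau^2 .$$
It is never changed again. Since the method is monotone,
$$\beta_i\le\zeta b=\frac{b_-}{16N^{\sigma-1/2}}\qquad\text{for all }i>j. \tag{4.2}$$

*Admissibility.* Take the problem of Lemma 4.4, with $\rho=\|w\|$. By (4.1),
$$\|y\|\le C\tau\delta/t_*,\qquad\rho\le C\tau\delta\,t_*^{-1-2\nu},\qquad E\le C\tau^{1-\theta}\delta/t_* . \tag{4.3}$$
From $t_*\ge\epsilon b_N/\sqrt N$ we get $\tau\delta/t_*\le(16c_1/\epsilon^3)^{N+1}$. So $\|y\|\le1$ if $c_1$ is small. By (4.3), it remains to prove
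$$\mathcal E(g)\ge c\,\tau^2/t_*^2 . \tag{4.4}$$

*General methods, $\sigma=3/2$.* By (4.2), the solves after the $j$-th contribute at most $1/16$ to $\Sigma_{B_n}$ on $[b_-,b]$. The other elements of $B_n$ also contribute at most $1/16$. Lemma 4.3 gives
$$\tau^2\lambda_*g(t_*)^2\le C\epsilon^2\Big(\eta\int\lambda g^2d\pi_b+\int\lambda g^2d\pi_{b_-}\Big)\le C\epsilon^2\Big(\mathcal E(g)+\frac{\tau^2}{t_*^2}\Big).$$
The second inequality uses $\lambda g^2\le2\lambda(g-1/\lambda)^2+2/\lambda$, the bound $\mu^s\ge\frac\eta2\pi_b$, and (4.1). Therefore
$$\frac{\tau^2}{t_*^2}\le\frac{\tau^2}{\lambda_*}\le2\tau^2\lambda_*\Big(g(t_*)-\frac1{\lambda_*}\Big)^2+2\tau^2\lambda_*g(t_*)^2\le C\mathcal E(g)+C\epsilon^2\frac{\tau^2}{t_*^2}.$$
For small $\epsilon$ this proves (4.4).

*Averaging methods, $\sigma=1/2$.* Here $\lambda g=\sum_S\alpha_S(1-\prod_{i\in S}\xi_{a_i})$ with convex weights $\alpha_S$. Let $\alpha$ be the total weight of the sets that contain an index greater than $j$. Then
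$$\lambda_*g(t_*)\le\alpha+\sum_{i\le j}t_*^2/\beta_i^2\le\alpha+\tfrac14 .$$
If $\alpha\le\frac14$, then $\mathcal E(g)\ge W/(4\lambda_*)$, which gives (4.4).

Suppose that $\alpha>\frac14$. By (4.2) we have $a_i\le b_-^2$ for $i>j$, so $g\ge1/(4(\lambda+b_-^2))$. Integrating $\lambda g^2$ against $\pi_{b_-}$ over $[b_-,2b_-]$ gives $\mathcal E(g)\ge c/b_-^2$. This also gives (4.4). ∎

Theorems 2.6, 3.2 and 4.5 together prove (1.3).

**Corollary 4.6.** *Let $\nu>0$ and fix $K\ge K_0(\nu)$, where $K_0(\nu)$ is sufficiently large. As $\delta\to0$, the least worst-case number of solves of a monotone method with loss at most $K$ is*
$$\frac{L}{\sigma(\ln L-\ln\ln L)+O(1)},$$
*where $\sigma=3/2$ in general and $\sigma=1/2$ for averaging methods. The $O(1)$ term depends on $\nu$ and $K$. Allowing $\delta^{-o(1)}$ products does not change the leading term.*

*Proof.* By Theorem 4.5, a loss at most $K$ forces $L/(N+1)\le\sigma\ln N+O(1)$. Conversely, suppose that $L/(N+1)\le\sigma\ln N$. Then $\Gamma_\sigma=1$ and, for large $L$, condition (1.4) holds. So Theorem 2.6 or 3.2 applies.

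The least $N$ satisfying either inequality has $\ln N=\ln L-\ln\ln L+O(1)$, which gives the formula. With $M$ products, $L$ is replaced by $L-\ln(M+1)$ in the lower bound. ∎

For comparison, the factor $\ln L$ cannot be gained without using the computed results.

**Theorem 4.7.** *Let $M=0$, and suppose that $a_1,\dots,a_N$ depend only on $\nu$, $\delta$ and $N$. Then the loss is at least $c\,\delta^{-\theta/(N+1)}$, whatever the stopping rule and the output. For $\nu\le1/2$, scheme (1.2) with a constant $q$ attains this order.*

*Proof.* We may assume that $\delta^{-1/(N+1)}$ exceeds a large constant. Let $B=(\beta_1,\dots,\beta_N)$. The function $x\mapsto\Sigma_B(e^x)$ has integral $2N$. It is at least $1$ at the points $\ln\beta_i$ and convex on each complementary interval.

Hence the subset of $[-L,0]$ on which it is at most $1/8$ consists of at most $N+1$ intervals, of total length at least $L-16N$. The longest gives an interval $[b_-,b]\subset[\delta,1]$ with $b/b_-\ge e^{-16}\delta^{-1/(N+1)}$.

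Put $t_*=\epsilon b$ and $\tau=\epsilon^2b/b_-\ge2$. Use the constant strategy with $\mu^s=\tau^2(\Delta_{t_*}+\pi_b)$ and $\mu^e=\pi_{b_-}$. Then (4.3) holds, and $\|y\|\le C\epsilon\delta/b_-\le1$. The proof of (4.4) for general methods applies with $\eta=\tau^2$. So the loss is at least $c\tau^\theta$.

For the upper bound, run the algorithm of Section 2 with $p=n_j=1$ and with $s_j=a_j$, so that $q=\tau^{-2}$. Before the stop each $a_j$ is safe, since $\omega_j\le\chi_{a_j}$. As in (2.4), failure to stop within $N$ steps forces $\tau^{N+1}\le\tau_0/\delta$. Take $\tau=\tau_0\delta^{-1/(N+1)}$ and apply Lemma 2.1. ∎

## 5. Numerical illustration

Let $\nu\le1/2$ and $\tau=6$. Consider scheme (1.2) with constant $q=1/36$, the same scheme with rule (1.5), and the extrapolated scheme. Lemma 2.1 gives the same error bound for all three. By (2.4) and $\sum d_j<1$, they finish within $N$ solves as soon as, respectively,
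$$6^N>1/\delta,\qquad 6^NN^{N/2}>1/\delta,\qquad 6^NN^{N/2}N!>1/\delta .$$
The table gives the least such $N$. The entries are guaranteed counts, not results of experiments.

| $\delta$ | constant $q$ | rule (1.5) | extrapolated scheme |
|---|---|---|---|
| $10^{-4}$ | 6 | 4 | 4 |
| $10^{-8}$ | 11 | 7 | 6 |
| $10^{-16}$ | 21 | 13 | 9 |

## 6. Conclusion

Choosing $q$ from two successive residual norms reduces the worst-case cost of order-optimal accuracy from order $L$ to $(2+o(1))L/\ln L$ solves. No other choice of the $q_n$ or of the stopping rule in (1.1) or (1.2) improves this leading term. A final extrapolation gains a further factor of three, and no deterministic monotone method gains more. Both constants are independent of $\nu$. Monotonicity is essential to these lower bounds, since ordinary bisection in $\ln a$ finds a discrepancy parameter with $O(\ln L)$ solves.

For $\nu>1/2$ and $N<L^{2/3}$ we have proved only the lower bounds in (1.3). For scheme (1.1) the upper bound is proved only for $\nu\le1/2$. Randomized methods and rounding errors are not treated.

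## References

1. R. Boiger, A. Leitão, B. F. Svaiter, Range-relaxed criteria for choosing the Lagrange multipliers in nonstationary iterated Tikhonov method, *IMA J. Numer. Anal.* 40 (2020); arXiv:2011.05372.
2. M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
3. H. W. Engl, M. Hanke, A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.
4. V. Grimm, A conjugate-gradient-type rational Krylov subspace method for ill-posed problems, arXiv:1908.03011.
5. M. Hanke, Accelerated Landweber iterations for the solution of ill-posed equations, *Numer. Math.* 60 (1991), 341–373.
6. M. Hanke, C. W. Groetsch, Nonstationary iterated Tikhonov regularization, *J. Optim. Theory Appl.* 98 (1998), 37–53.
7. S. W. Indratno, A. G. Ramm, Dynamical Systems Method for solving ill-conditioned linear algebraic systems, arXiv:0911.3065.
8. S. Kindermann, Regularization of linear inverse problems by rational Krylov methods, arXiv:2601.10389.
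9. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992), 153–175.
10. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
11. T. Radzik, Newton's method for fractional combinatorial optimization, *Proc. 33rd IEEE FOCS* (1992), 659–669.
12. A. G. Ramm, *Dynamical Systems Method for Solving Operator Equations*, Elsevier, 2007.
13. C. H. Reinsch, Smoothing by spline functions. II, *Numer. Math.* 16 (1971), 451–454.
14. H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, *Blätter der DGVFM* 3 (1957), 147–162.
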